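# Hammerstein system identification by detection of the dynamics in Gaussian noise

Claude

*Autonomous unpublished manuscript*

The non-linear characteristic of a discrete-time, multiple-input Hammerstein system is estimated, up to a scale factor, when the linear subsystem is only known to belong to a given set. The set is arbitrary apart from a bound on the gain. The input is white with a known distribution, the characteristic is bounded and centred, and the output noise is white and Gaussian with known variance. It is shown that the minimax error over Hölder and additive classes is that of a memoryless regression problem with $N$ observations, where $N$ is the false-alarm exponent of the best test for the presence of the linear subsystem. The dynamics must therefore be detectable, but need not be estimable. The required record length $n$ is determined up to a constant factor if the memory is at most a small multiple of $n/\log^3 n$. For arbitrary memory it is determined up to logarithmic factors, provided that the system starts from rest and has no internal noise. The upper bounds hold for every input distribution, and the lower bounds for the uniform one. The algorithm uses a convex function obtained from a minimax theorem, and no computational efficiency is claimed.

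## 1. Introduction

A Hammerstein system is a memoryless non-linearity $m$ followed by a linear filter with weighting sequence $g=\{g_j\}$. The signal between the two blocks cannot be measured. We ask how many input-output observations are needed to recover $m$, and how this number depends on what is known about $g$.

Parametric algorithms, such as those of Narendra and Gallman (1966), Billings and Fakhouri (1979) and Bai (1998), estimate both blocks. So do the regularized methods of Risuleo *et al.* (2015), and the guarantees of Ahmed *et al.* (2014) for the related problem of blind deconvolution also concern both factors. Greblicki and Pawlak (1986, 1987) observed that, for a white input, $m$ is a regression function and can be estimated without identifying the filter. This led to a large non-parametric theory; see Greblicki and Pawlak (2008) and Lv and Pawlak (2021).

In that theory the system is fixed while the record grows, and the dynamics enter only through constants. These constants can decide whether identification is possible at all. The regression of the output on the current input uses the single coefficient $g_0$ and treats all the others as noise. It fails when the response is weak, delayed or spread over many lags, and then some information about $g$ has to be extracted from the data. We know of no result saying how much is needed for a general set of linear subsystems.

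In this paper we answer this question under the assumptions of §2. To every set $\mathcal G$ of weighting sequences of bounded gain we attach a function $N(t)$. It measures how reliably the hypothesis $g=0$ can be rejected against $g\in\mathcal G$ in a linear Gaussian model with $t$ observations. For characteristics of smoothness $s$, built from functions of $r$ variables, the minimax squared error is of order

$$N^{-2s/(2s+r)}.$$

Here $N$ is evaluated at a constant multiple of $n$ for short memory, while logarithmic factors appear for arbitrary memory. No convexity, sparsity, smoothness or entropy condition is placed on $\mathcal G$. Results on signal detection (Baraud 2002, Ingster and Suslina 2003, Collier *et al.* 2017) can thus be converted into results on Hammerstein system identification. We do this for sparse and for diffuse responses.

Some related phenomena are known for independent observations. One factor of a low-rank matrix can be recoverable when the other is not (Cai and Zhang 2018, Cao *et al.* 2023). The strength of a linear model can be estimated from too few data to fit it (Kong and Valiant 2018). Those results treat unstructured vectors. The main difficulty here is that a test designed for an arbitrary set $\mathcal G$ must be turned into a filter, and must then tolerate non-Gaussian disturbances which depend on $g$ itself. We overcome it by working with convex Lipschitz test statistics and comparing disturbances in the convex order.

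## 2. Problem statement and preliminaries

The system is described by

$$W_t=m(U_t)+\xi_t,\qquad Y_t=\sum_{j\ge0}g_jW_{t-j}+\eta_t, \tag{1}$$

and the pairs $(U_t,Y_t)$, $t=1,\dots,n$, are observed. The three sequences $\{U_t\}$, $\{\xi_t\}$, $\{\eta_t\}$ are mutually independent, and each consists of independent, identically distributed variables. The input has a known distribution $\mu$ on $\mathbb R^d$, which need not have a density. The internal noise satisfies $E\xi_t=0$ and $|\xi_t|\le1$. The output noise is standard normal, which fixes the unit of the output.

The characteristic belongs to a known class $\mathcal M$, totally bounded in the supremum norm, whose members satisfy

$$|m|\le1,\qquad Em(U)=0,\qquad Em^2(U)\ge v>0. \tag{2}$$

The weighting sequence belongs to a known set $\mathcal G$ whose members satisfy

$$\sup_{|z|<1}\Big|\sum_{j\ge0}g_jz^j\Big|\le\kappa. \tag{3}$$

Thus convolution with $g$ has norm at most $\kappa$ on $\ell^2$. We consider two cases.

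**(A) Short memory.** The system is in its stationary regime, and $g_j=0$ for $j\ge L$ and all $g\in\mathcal G$, where $L\log^3n\le c_0n$.

**(B) Arbitrary memory.** The system starts from rest, i.e. $W_t=0$ for $t\le0$, and $\xi_t\equiv0$.

We put $\tau=C_0$ in case (A) and $\tau=C_0\log^2n$ in case (B). The small constant $c_0$, the large constant $C_0$ and the generic positive constants $c,C$ depend only on $\kappa$ and $v$, and in §6 also on the smoothness class. They never depend on $\mathcal G$, $L$ or $n$. We assume that $n$ exceeds such a constant.

Since a factor can be moved from one block to the other, the error of an estimate $f$ is

$$\operatorname{err}(f,m)=\inf_{\lambda\in\mathbb R}\|m-\lambda f\|_\mu,$$

where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. By $Z,Z'$ we denote independent standard normal vectors, and by $\mathrm{KL}(X)$ the Kullback–Leibler divergence of the law of $X$ from that of $Z$.

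For $t>0$, let

$$\theta^t(g)=\big(\sqrt{t-j}\;g_j\big)_{0\le j<t}.$$

The vector $\theta^t(g)+Z$ is what one would observe if the linear subsystem alone were driven for time $t$ by a known signal of unit power with orthogonal shifts. The *detection index* of $\mathcal G$ is

$$N(t)=\inf_\pi\ \mathrm{KL}\big(\theta^t(g)+Z\big),\qquad g\sim\pi, \tag{4}$$

where $\pi$ runs over the finitely supported distributions on $\mathcal G$. It involves neither $m$ nor $\mu$, and $N(t)\le\kappa^2t/2$.

We shall use three standard facts. First, if $\|R\|\le1$, then $R\theta+Z$ can be generated from $\theta+Z$ by applying $R$ and adding independent noise. Hence shrinking the coordinates of $\theta$ cannot increase $\mathrm{KL}(\theta+Z)$.

Second, for a bounded random vector $\theta$ (Guo *et al.* 2005),

$$\frac{d}{d\lambda}\mathrm{KL}(\sqrt\lambda\,\theta+Z)=\tfrac12S(\lambda),\qquad S(\lambda)=E\big|E\{\theta\mid\sqrt\lambda\,\theta+Z\}\big|^2, \tag{5}$$

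and $S$ is non-decreasing. Together with the first fact, this gives

$$N(\lambda t)\ge\lambda N(t)\quad\text{for }\lambda\ge1. \tag{6}$$

Third, revealing which of $M$ sets contains $g$ supplies at most $\log M$ units of information. Hence

$$N_{\mathcal G_1\cup\dots\cup\mathcal G_M}(t)\ge\min_iN_{\mathcal G_i}(t)-\log M. \tag{7}$$

The Gaussian Poincaré, concentration and logarithmic Sobolev inequalities, the Efron–Stein inequality and the variational formula for divergence are used as given in Boucheron *et al.* (2013).

## 3. Linear subsystem detection

Let $\mathcal F$ be the set of even, convex, 1-Lipschitz functions $F$ on $\mathbb R^p$ with $F(0)=0$. We show that one such function detects all elements of a given set simultaneously. It also separates each of them from a small random linear image of itself.

**Theorem 1**

Let $\Theta\subset\mathbb R^p$ lie in the ball of radius $R$ about the origin. Put $N_0=\inf_\pi\mathrm{KL}(\vartheta/\sqrt2+Z)$, where $\vartheta\sim\pi$ and $\pi$ runs over the finitely supported distributions on $\Theta$. Let $\Gamma$ be a random $p\times p$ matrix, independent of $Z$, such that $E[\|\Gamma\|\mathbf 1\{\|\Gamma\|>1/2\}]\le1/R$. Then there is $F\in\mathcal F$ for which

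$$EF(Z+\vartheta)-EF(Z+\Gamma\vartheta)\ge\tfrac13\sqrt{N_0}-3\quad\text{for all }\vartheta\in\Theta. \tag{8}$$

*Proof.*
The set $\mathcal F$ is convex, and compact under locally uniform convergence. The left-hand side of (8) is continuous and affine in $F$. By the minimax theorem for finite subsets of $\Theta$, followed by compactness, it suffices to prove (8) on average over an arbitrary finitely supported $\pi$, with $F$ depending on $\pi$.

Fix $\pi$, let $\vartheta\sim\pi$ be independent of everything else, and put

$$\Delta=\max_{F\in\mathcal F}\,[EF(Z+\vartheta)-EF(Z)]\ge0.$$

This is a symmetric version of the dual form of a barycentric transport cost; see Gozlan *et al.* (2017).

We first bound $\Delta$ from below. Let $\ell$ be the density of $\vartheta+Z+Z'$ with respect to the law of $Z+Z'$. It is a mixture of exponentials of affine functions, and so is convex. The function $\bar\ell(x)=E\ell(x+Z')$ is also convex, and $E\bar\ell(Z)=1$. Hence

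$$\mathcal C=\{x:\bar\ell(x)\le4,\ \bar\ell(-x)\le4\}$$

is convex and symmetric, and $P\{Z\in\mathcal C\}\ge1/2$. The distance $F_0$ from $\mathcal C$ belongs to $\mathcal F$. By the Poincaré inequality, $\operatorname{var}F_0(x+Z)\le1$ for every $x$. Since $F_0(Z)=0$ with probability at least $1/2$, we get $EF_0(Z)\le\sqrt2$.

For any $x,y$, the variational formula gives $E\log\ell(x+Z')\le\log\bar\ell(y)+|x-y|^2/2$. Taking for $y$ the point of $\mathcal C$ nearest to $x$, we obtain

$$E\log\ell(x+Z')\le\log4+\tfrac12F_0^2(x). \tag{9}$$

By Markov's inequality, the points $\vartheta$ at which $E_ZF_0(\vartheta+Z)\le2(\Delta+\sqrt2)$ have $\pi$-probability at least $1/2$. Condition $\pi$ on this set. The corresponding density is at most $2\ell$, and so (9) yields

$$N_0\le\log8+\tfrac12\big[4(\Delta+\sqrt2)^2+1\big].$$

Therefore $\Delta\ge\sqrt{N_0/2}-3$.

Now let $F$ attain $\Delta$, and fix a value of $\Gamma$ with $\|\Gamma\|\le1/2$. The function

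$$F_\Gamma(y)=EF\big(\Gamma y+(\mathrm{Id}-\Gamma\Gamma^T)^{1/2}Z'\big)$$

is even, convex and $\frac12$-Lipschitz. Consequently

$$EF(Z+\Gamma\vartheta)-EF(Z)=EF_\Gamma(Z+\vartheta)-EF_\Gamma(Z)\le\Delta/2.$$

For other values of $\Gamma$ the left-hand side is at most $\|\Gamma\|R$. The $\pi$-average of the left-hand side of (8) is thus at least $\Delta/2-1\ge\sqrt{N_0}/3-3$. □

The theorem explains the name given to (4). Let $P_{\rm fa}(t)$ be the smallest false-alarm probability of a test of $g=0$, based on $\theta^t(g)+Z$, which has power at least $1/2$ at every $g\in\mathcal G$.

**Corollary 1**

$$\tfrac12\log\frac1{P_{\rm fa}(t)}-\log2\ \le\ N(t)\ \le\ C\Big(1+\log\frac1{P_{\rm fa}(2t)}\Big).$$

*Proof.*
The first inequality is the data processing inequality applied to the outcome of a test. For the second, use Theorem 1 with $\Theta=\theta^{2t}(\mathcal G)$ and $\Gamma=0$, so that $N_0\ge N(t)$. We may assume that $N(t)\ge225$. Reject when $F$ exceeds $EF(Z)+x$, where $x=\sqrt{N(t)}/3-5$. The power is at least $3/4$ by the Poincaré and Chebyshev inequalities. The false-alarm probability is at most $e^{-x^2/2}$ by Gaussian concentration. □

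## 4. Non-linear subsystem identification

The algorithm first builds a filter which is correlated with $g$, though possibly far from it. It then estimates the regression of the filtered output on the input.

We need some notation. For an integer $\nu$ with $n/16\le\nu\le n$, define a dimension $p$, weights $\omega_j$ and integer intervals $I,J,I'$ as follows:

| case | $p$ | $\omega_j$ | $I$ | $J$ | $I'$ |
|---|---|---|---|---|---|
| (A) | $L$ | $\sqrt\nu$ | $[1,\nu]$ | $[1,\nu+L-1]$ | $[2-L,\nu+L-1]$ |
| (B) | $\nu$ | $\sqrt{\nu-j}$ | $[1,\nu]$ | $[1,\nu]$ | $[1,\nu]$ |

For $s\in I'$, let $A_s$ be the matrix with entries $\mathbf 1\{t=s+j\}/\omega_j$, where $t\in J$ and $0\le j<p$. Put

$$A(w)=\sum_{s\in I'}w_sA_s,\qquad\theta=(\omega_jg_j)_{j<p},\qquad G=(g_{t-s})_{t\in J,\,s\in I'}.$$

Then

$$Y_J=A(W)\theta+\eta_J,\qquad A(w)\theta=Gw,\qquad\|G\|\le\kappa,\qquad\sum_{s\in I}A_s^TA_s=\mathrm{Id}. \tag{10}$$

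In the algorithm we take $\nu=\lfloor n/8\rfloor$, $\alpha=v/2$ and $\beta=c/\tau$ with $c$ small. Let $f_1,\dots,f_M\in\mathcal M$ form a $\beta$-net of $\mathcal M$ in the supremum norm. We call them pilots.

Let $\varepsilon$ and $\varepsilon'$ be independent sequences of random signs on $I$ and $I'$, respectively, extended by zero. Put $b=3$ in case (A) and $b=\beta$ in case (B). Let $\Gamma$ be chosen by a fair coin between

$$\frac{2\beta}{\alpha}\,\mathrm{Id}\qquad\text{and}\qquad\frac{12b}{\alpha}A(\varepsilon)^TA(\varepsilon'). \tag{11}$$

Let $F$ be the function given by Theorem 1 for this $\Gamma$ and for $\Theta=\{\alpha\theta/\sqrt\tau:g\in\mathcal G\}$. The hypothesis of that theorem is checked in §5. We write $\partial F$ for the subgradient of least norm.

*Step 1.* For each pilot $f$, let $V_s=f(U_s)$ for $s\in I$, and $V_s=0$ otherwise. If $\|A(V)\|^2>\tau$, set $a=0$. Otherwise draw $Z'$ and compute

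$$x=\tau^{-1/2}A(V)^TY_J+\big(\mathrm{Id}-\tau^{-1}A(V)^TA(V)\big)^{1/2}Z', \tag{12}$$

$$a_j=\frac{\omega_j}{\tau\sqrt\nu}\big[A(V)^TA(V)\,\partial F(x)\big]_j,\qquad0\le j<p. \tag{13}$$

This gives filters $a^{(1)},\dots,a^{(M)}$ of Euclidean norm at most one.

*Step 2.* For a filter $a$, a function $\varphi$ and a time $t_0$, put

$$T_{t_0}(a,\varphi)=\frac1\nu\sum_{t=t_0+\nu+1}^{t_0+2\nu}\varphi(U_t)\sum_{j<p}a_jY_{t+j}.$$

Let $\hat a$ be the filter $a^{(i)}$ for which $T_{2\nu}(a^{(i)},f_i)$ is largest.

*Step 3.* Given functions $\varphi_1,\dots,\varphi_K$, orthonormal and of zero mean under $\mu$, define

$$\hat m=\sum_{k=1}^KT_{5\nu}(\hat a,\varphi_k)\,\varphi_k. \tag{14}$$

**Theorem 2**

Let the assumptions of §2 hold, in case (A) or (B). Let $m_K$ be the projection of $m$ onto the span of $\varphi_1,\dots,\varphi_K$. Then, for every $m\in\mathcal M$ and $g\in\mathcal G$,

$$E\operatorname{err}^2(\hat m,m)\le\|m-m_K\|_\mu^2+C\tau^2\,\frac{K+(1+\log M)^2}{N(cn/\tau)}. \tag{15}$$

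In case (A), neither $\tau$ nor $M$ depends on $n$. The bound is then the usual one for a series estimate computed from $N(cn)$ observations of a memoryless system. The proof is given in the next section.

## 5. Proof of Theorem 2

We need four lemmas. The first is a form of the standard decoupling inequality (de la Peña and Giné 1999).

**Lemma 1**

Let $(V_s,\zeta_s)$ be finitely many independent pairs of zero-mean variables with $|V_s|\le b_1$ and $|\zeta_s|\le b_2$. For any vectors or matrices $c_{sr}$ and any convex function $\Phi$,

$$E\Phi\Big(\sum_{s,r}(V_s\zeta_r-EV_s\zeta_r)c_{sr}\Big)\le E\Phi(6b_1b_2\Sigma),\qquad\Sigma=\sum_{s,r}\varepsilon_s\varepsilon'_rc_{sr},$$

where all $\varepsilon_s,\varepsilon'_r$ are independent random signs.

*Proof.*
Write $X\preceq X'$ if $E\Phi(X)\le E\Phi(X')$ for all convex $\Phi$. A zero-mean variable bounded by $b$ is $\preceq b\varepsilon$.

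The off-diagonal part $O$ of the sum is the average, over a uniformly chosen set $\mathcal S$ of indices, of $4\sum_{s\in\mathcal S,r\notin\mathcal S}V_s\zeta_rc_{sr}$. For fixed $\mathcal S$, the variables in this sum are independent, and can be replaced one at a time by multiples of signs. The result is a conditional expectation of $4b_1b_2\Sigma$. Hence $O\preceq4b_1b_2\Sigma$.

The diagonal part $O'$ satisfies $O'\preceq2b_1b_2\sum_s\varepsilon_s\varepsilon'_sc_{ss}\preceq2b_1b_2\Sigma$, as is seen by conditioning on the products $\varepsilon_s\varepsilon_s'$. It remains to write $O+O'=\frac23(\frac32O)+\frac13(3O')$. □

Put $q=4\log n$. For a random matrix $X$, write $\|X\|_q=(E\|X\|^q)^{1/q}$. Then $\|X\|\le e\|X\|_q$ except with probability $n^{-4}$.

We use the matrix Khintchine inequality, obtained by integrating the tail bound of Tropp (2012, Theorem 1.5). If the fixed matrices $M_s$ have at most $4n$ rows and columns, and the $w_s$ are independent, of zero mean and bounded by one, then

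$$\Big\|\sum_sw_sM_s\Big\|_q\le C\sqrt q\,\max\Big\{\Big\|\sum_sM_sM_s^T\Big\|,\Big\|\sum_sM_s^TM_s\Big\|\Big\}^{1/2}. \tag{16}$$

The passage from signs to bounded variables is the convex comparison used in Lemma 1.

Let $H_p(w)$ be the matrix of the map $u\mapsto u*w$ on $\mathbb R^p$. Let $B(w)$ be the matrix defined by $(B(w)u)_s=\langle A_su,Gw\rangle$ for $s\in I$.

**Lemma 2**

Let $w$ be supported on $I'$, with independent zero-mean entries bounded by one. If $C_0$ is large enough, then

$$\|A(w)\|_q\le\sqrt\tau/e,\qquad\|B(w)\|_q\le\sqrt\tau/e.$$

Moreover, $\|A(\varepsilon)^TA(\varepsilon')\|_q$ is at most $C(L\log^3n/n)^{1/2}$ in case (A), and at most $\tau$ in case (B).

*Proof.*
In case (B), $\sum_sA_s^TA_s=\mathrm{Id}$, while $\sum_sA_sA_s^T$ is diagonal with entries at most $\sum_{j<\nu}(\nu-j)^{-1}\le1+\log\nu$. Thus (16) gives the bound for $A(w)$, and independence gives that for the product. Write $B(w)=\sum_rw_rB_r$. For unit vectors $u,y$,

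$$\sum_r|B_ru|^2=\sum_s|G^TA_su|^2\le\kappa^2,\qquad\sum_r|B_r^Ty|^2=\|A(y)^TG\|_{\rm HS}^2\le\kappa^2(1+\log\nu),$$

where HS denotes the Hilbert–Schmidt norm. Hence (16) applies to $B(w)$ as well.

In case (A), split the rows of $H_L(\varepsilon)$ and $H_L(\varepsilon')$ into at most $Cn/L$ blocks $X_i$ and $X_i'$ of $L$ consecutive rows. By (16), $\|X_i\|_q$ and $\|X_i'\|_q$ are at most $C\sqrt{qL}$. The products $X_i^TX_i'$ with $i$ of a fixed parity are independent and symmetrically distributed. Inserting random signs and applying (16) conditionally, we obtain

$$\|H_L(\varepsilon)^TH_L(\varepsilon')\|_q\le C\sqrt q\,\Big(\sum_i\|X_i\|_q^2\|X_i'\|_q^2\Big)^{1/2}\le C\sqrt{q^3Ln}. \tag{17}$$

All non-zero rows of $H_L(\varepsilon)$ lie in $J$. Hence $A(\varepsilon)^TA(\varepsilon')=H_L(\varepsilon)^TH_L(\varepsilon')/\nu$, which gives the bound for the product.

Inequality (17) holds equally if both sign sequences are supported on $I'$. Since $\|EH_L(w)^TH_L(w)\|\le3n$, Lemma 1 gives $\|H_L(w)\|_q\le C\sqrt n$. Now $A(w)$ consists of rows of $H_L(w)/\sqrt\nu$. Also, $B(w)u$ is a segment of the convolution of $g$, $w$ and the reversal of $u$, divided by $\sqrt\nu$. Therefore $\|B(w)\|\le\kappa\|H_L(w)\|/\sqrt\nu$, and the lemma follows. □

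If $c_0$ and the constant in $\beta$ are small enough, Lemma 2 shows that the matrix (11) satisfies $\|\Gamma\|_q\le1/(2e)$. Then $E[\|\Gamma\|\mathbf 1\{\|\Gamma\|>1/2\}]\le n^{-4}$. Since $\Theta$ lies in the ball of radius $\kappa\sqrt n$, Theorem 1 applies. By coordinatewise comparison, its constant $N_0$ is at least

$$N:=N\big(\alpha^2\nu/(2\tau)\big).$$

Below we may assume that $N$ exceeds a large constant, since otherwise (15) is trivial.

**Lemma 3**

Let $f$ be a pilot with $\sup|f-m|\le\beta$, and let $a$ be its filter (13). Then, with probability at least $1-C/N$,

$$\sum_ja_jg_j\ge\rho_*:=\tfrac16\sqrt{N/(\nu\tau)}.$$

*Proof.*
Consider the event $\|A(V)\|^2\le\tau$, which has probability at least $1-n^{-4}$. On this event, (10) and (12) give

$$x=Z+\tau^{-1/2}A(V)^TA(W)\theta, \tag{18}$$

where $Z$ is standard normal conditionally on all inputs and internal noises. Outside this event, put $Z=Z'$ and define $x$ by (18). Then $Z$ is independent of the inputs and internal noises.

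Let $\zeta=W-V$, so that $|\zeta_s|\le b$, and put

$$x_0=Z+\tau^{-1/2}A(V)^TA(\zeta)\theta.$$

On the above event, (13) and the convexity of $F$ imply

$$\sqrt{\nu\tau}\sum_ja_jg_j=\langle\partial F(x),x-x_0\rangle\ge F(x)-F(x_0). \tag{19}$$

We first examine the mean of the right-hand side. Put $\vartheta=\alpha\theta/\sqrt\tau$. The function $\lambda\mapsto EF(Z+\lambda\vartheta)$ is even and convex, hence non-decreasing in $|\lambda|$. By (10), $EA(V)^TA(W)=E[fm]\,\mathrm{Id}$, where $E[fm]\ge v-\beta\ge\alpha$. Jensen's inequality yields

$$EF(x)\ge EF(Z+\vartheta).$$

In turn, $A(V)^TA(\zeta)=\lambda\,\mathrm{Id}+Q$, where $|\lambda|=|E[f(m-f)]|\le\beta$ and $Q$ is a centred bilinear form of the kind treated in Lemma 1. Consequently

$$EF(x_0)\le\tfrac12EF\Big(Z+\frac{2\lambda}\alpha\vartheta\Big)+\tfrac12EF\Big(Z+\frac2\alpha Q\vartheta\Big)\le EF(Z+\Gamma\vartheta).$$

By (8), $E[F(x)-F(x_0)]\ge\sqrt N/3-3$.

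We next show that $F(x)$ and $F(x_0)$ have bounded variances. Let $w=W$ in the first case and $w=\zeta$ in the second, and denote the corresponding vector by $y$. The contribution of $Z$ to the variance is at most one.

Fix $Z$ and resample $(U_s,\xi_s)$. This subtracts bounded amounts $\delta$ from $V_s$ and $\delta'$ from $w_s$, with $\delta=0$ for $s\notin I$. Let $u=\partial F(y)$, so that $|u|\le1$. By convexity, $F$ decreases by at most

$$\tau^{-1/2}\big[\delta\langle A_su,Gw\rangle+\delta'\langle A(V)u,Ge_s\rangle-\delta\delta'\langle A_su,Ge_s\rangle\big],$$

where $e_s$ is a coordinate vector. By (10), the sum over $s$ of the squares of these quantities is at most

$$C\tau^{-1}\big(\|B(w)\|^2+\kappa^2\|A(V)\|^2+\kappa^2\big).$$

By Lemma 2, its expectation is at most $C$. The one-sided Efron–Stein inequality, $\operatorname{var}X\le\sum_sE(X-X^{(s)})_+^2$, where $X^{(s)}$ is the value after resampling, now gives $\operatorname{var}F(y)\le C$.

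Chebyshev's inequality and (19) complete the proof. □

For $t_0\in\{2\nu,5\nu\}$, let $\mathcal A$ be generated by all inputs and noises up to time $t_0$ and by the vectors $Z'$ of Step 1.

**Lemma 4**

There is an $\mathcal A$-measurable variable $\Lambda$, with $E\Lambda^2\le C\tau$, which has the following property. Let $a$ be an $\mathcal A$-measurable filter with $|a|\le1$, let $\varphi$ have zero mean, and put

$$D=T_{t_0}(a,\varphi)-E[\varphi m]\sum_ja_jg_j.$$

Then $E\{D^2\mid\mathcal A\}\le C\Lambda^2\|\varphi\|_\mu^2/\nu$. If $|\varphi|\le1$, then also $E\{|D|^k\mid\mathcal A\}^{1/k}\le Ck\Lambda/\sqrt\nu$ for every $k\ge2$.

*Proof.*
Put $h_i=\sum_ja_jg_{i+j}$ for integer $i$. Then $|h|\le\kappa$ and $h_0=\sum_ja_jg_j$. For $t>t_0+\nu$,

$$\sum_ja_jY_{t+j}=P_t+\sum_{r>t_0}h_{t-r}W_r+\sum_ja_j\eta_{t+j}, \tag{20}$$

where $P_t$ is the response to the inputs up to time $t_0$.

In case (A), $P_t=0$, and we take $\Lambda=1$. In case (B), $|P|\le\kappa\|H_\nu(W_1,\dots,W_{t_0})\|$, and we take $\Lambda=1+\|H_\nu(W_1,\dots,W_{t_0})\|/\sqrt\nu$. By (16), $E\Lambda^2\le C\log n$.

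Multiply (20) by $\varphi(U_t)$, sum over $t$ and condition on $\mathcal A$. We obtain a linear form with coefficient norm at most $C\Lambda\sqrt\nu$, and two bilinear forms with coefficient norms at most $C\sqrt\nu$. Only the terms $h_0\varphi(U_t)W_t$ have non-zero mean, and $D$ is the centred sum divided by $\nu$.

In the bilinear forms, distinct terms are uncorrelated unless their index pairs are $(t,r)$ and $(r,t)$. Since $W$ is bounded, the first assertion follows. For the second, apply Lemma 1 to the form in $\varphi(U_t)W_r$. Then use Khintchine's inequality, or its Gaussian counterpart, once for each group of variables. Each application costs a factor $C\sqrt k$. □

*Proof of Theorem 2.*
Put $\rho_i=\sum_ja^{(i)}_jg_j$. By Lemma 3, with probability at least $1-C/N$, some pilot satisfies $\rho_iE[f_im]\ge\alpha\rho_*$. Lemma 4 with $k=2(1+\log M)$ gives

$$E\max_i\big|T_{2\nu}(a^{(i)},f_i)-\rho_iE[f_im]\big|^2\le C(1+\log M)^2\tau/\nu.$$

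The maximum of the absolute deviations is therefore at most $\alpha\rho_*/4$, except with probability $C\tau^2(1+\log M)^2/N$. Since $|E[f_im]|\le1$, the selected filter satisfies

$$|\hat\rho|\ge\alpha\rho_*/2,\qquad\text{where }\hat\rho=\sum_j\hat a_jg_j, \tag{21}$$

except with a probability of the same order.

The filter $\hat a$ is determined by time $5\nu$. A second application of Lemma 4 gives $E\|\hat m-\hat\rho m_K\|_\mu^2\le CK\tau/\nu$. When (21) holds,

$$\operatorname{err}^2(\hat m,m)\le\|m-m_K\|_\mu^2+\frac{4\|\hat m-\hat\rho m_K\|_\mu^2}{\alpha^2\rho_*^2}.$$

Otherwise the error is at most one. Substituting the value of $\rho_*$, we obtain (15). □

## 6. The rate of convergence

We now show that the detection index in (15) cannot be replaced by an essentially larger quantity.

Let $\mu$ be concentrated on $[0,1]^d$, and let $s>0$ and $1\le r\le d$. Take for $\mathcal M$ the class of functions satisfying (2) which are sums of $\binom dr$ functions, one for each set of $r$ coordinates, each of Hölder norm of order $s$ at most one. For $r=d$ this is a Hölder class. For $r=1$ it is the additive class proposed by Greblicki and Pawlak (1987); see also Stone (1985). Define

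$$\mathcal R_n=\inf_{\tilde m}\ \sup_{m\in\mathcal M,\ g\in\mathcal G}E\operatorname{err}^2(\tilde m,m),$$

where the infimum is taken over all, possibly randomized, estimates.

**Theorem 3**

Let the assumptions of §2 hold, and put $\chi=2s/(2s+r)$. In case (A),

$$c\,[1+N(Cn)]^{-\chi}\le\mathcal R_n\le C\,[1+N(cn)]^{-\chi}. \tag{22}$$

In case (B),

$$c\,[1+N(Cn\log^2n)]^{-\chi}\le\mathcal R_n\le C(\log n)^{4+4r/s}\,[1+N(cn/\log^2n)]^{-\chi}. \tag{23}$$

The upper bounds hold for every $\mu$. The lower bounds hold if $\mu$ is uniform and $v$ is below a constant depending on $s$ and $d$.

*Proof.*
Piecewise polynomials on regular grids give a space of dimension at most $Ck^r$ which approximates $\mathcal M$ uniformly within $Ck^{-s}$. Centre this space and orthonormalize it in $L^2(\mu)$. Moreover, $\log M\le C\beta^{-r/s}$ (Kolmogorov and Tikhomirov 1961). Choosing $k$ of order $[1+N(cn/\tau)]^{1/(2s+r)}$ in Theorem 2 gives both upper bounds.

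For the lower bounds, fix a smooth, non-zero function $m_0$ of the first coordinate, with zero mean and Hölder norm at most $1/2$, which vanishes on $[0,1/2]$. Suppose that $v\le\|m_0\|_\mu^2$. Divide $[0,1/2]^r$ into $k^r$ equal cubes. On each cube place a smooth zero-mean bump of height $ck^{-s}$ and of either sign.

By the Varshamov–Gilbert lemma (Tsybakov 2009), we obtain at least $\exp(k^r/8)$ functions $m_i=m_0+h_i\in\mathcal M$ such that

$$\sup|h_i|\le Ck^{-s},\qquad\|m_i-m_{i'}\|_\mu\ge ck^{-s}\quad\text{for }i\ne i'.$$

They have equal norms and, for large $k$, non-negative inner products. The sine of the angle between two lines is a metric. Hence, for every $f$ and $i\neq i'$,

$$\operatorname{err}(f,m_i)+\operatorname{err}(f,m_{i'})\ge\|m_i-m_{i'}\|_\mu/\sqrt2\ge ck^{-s}. \tag{24}$$

Choose $i$ uniformly. Independently, draw $g$ from a distribution $\pi$ which attains $N(21\tau n)$ to within one. We use the notation of §4 with $\nu=n$, and give the observer more data than the record contains. We reveal all $U_t$ and $\xi_t$ for $t\in I'$, together with

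$$Y^{(1)}=R_1\theta+\eta^{(1)},\qquad Y^{(2)}=R_2\theta+\eta^{(2)}.$$

Here $R_1=\sqrt2A(m_0(U)+\xi)$ and $R_2=\sqrt2A(h_i(U))$, and the two noises are independent and standard normal. The sum $(Y^{(1)}+Y^{(2)})/\sqrt2$ reproduces $Y_J$.

The law of $(U,\xi,Y^{(1)})$ does not depend on $i$. The mutual information $\mathcal I$ between $i$ and the data is therefore at most the expected conditional divergence of $Y^{(2)}$ from the standard normal law, given $i,U,\xi,Y^{(1)}$. The gradient of the logarithm of the corresponding density ratio is $R_2\hat\theta$, where

$$\hat\theta=E\{\theta\mid i,U,\xi,Y^{(1)},Y^{(2)}\}.$$

The Gaussian logarithmic Sobolev inequality gives

$$\mathcal I\le\tfrac12E\big[\|R_2\|^2|\hat\theta|^2\big]. \tag{25}$$

By Lemma 2, $E\|R_2\|^4\le C\tau^2k^{-4s}$. Also, $\|R_1\|^2+\|R_2\|^2\le10\tau$ except with probability $2n^{-4}$. When the last inequality holds, the pair $(Y^{(1)},Y^{(2)})$ can be generated from $\sqrt{10\tau}\,\theta+Z$. Then $E\{|\hat\theta|^2\mid i,U,\xi\}\le S(10\tau)$, with $S$ as in (5). On the exceptional event we use $|\hat\theta|^2\le\kappa^2n$ and the Cauchy–Schwarz inequality. Thus (25) implies

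$$\mathcal I\le Ck^{-2s}[1+\tau S(10\tau)].$$

By (5) and the monotonicity of $S$,

$$5\tau S(10\tau)\le\mathrm{KL}(\sqrt{20\tau}\,\theta+Z)\le N(21\tau n)+1.$$

The last step holds because $20\tau\omega_j^2\le21\tau n-j$ for all $j<p$.

Take $k=\lceil C[1+N(21\tau n)]^{1/(2s+r)}\rceil$ with $C$ large. Then $\mathcal I+\log2\le k^r/16$. By Fano's inequality, every guess of $i$ is wrong with probability at least $1/2$. In view of (24), $\mathcal R_n\ge ck^{-2s}$, and the proof is complete. □

Lower bounds in which a mutual information plays the part of the sample size also occur in communication-constrained estimation; see Hadar *et al.* (2019) and Barnes and Özgür (2021).

For a small target error $\delta$, put

$$N_\delta=\delta^{-(2s+r)/s},\qquad t(\delta)=\inf\{t:N(t)\ge N_\delta\}.$$

Combining Theorem 3 with (6), we obtain the following.

**Corollary 2**

Let $\mu$ be uniform and let $v$ and $\delta$ be small enough. Among record lengths satisfying (A), $\mathcal R_n\le\delta^2$ holds if $n\ge Ct(\delta)$ and fails if $n\le ct(\delta)$. In case (B) the same is true with $C$ and $1/c$ replaced by powers of $\log t(\delta)$.

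We give three examples. The calculations of $N$ are of a kind familiar in detection theory.

(a) *A known response.* If $\mathcal G=\{g\}$, then $N(t)=\frac12\sum_{j<t}(t-j)g_j^2$. Every coefficient contributes, and not only $g_0$. By (7), knowing only that $g$ is one of $M'$ given responses lowers the worst of their indices by at most $\log M'$.

(b) *Sparse multipath.* Let $\mathcal G$ consist of the responses with exactly $k$ non-zero coefficients among the first $L$, each equal to $\pm\sqrt{\gamma/k}$, where $k\gamma\le\kappa^2$. Put $\lambda=t\gamma/k$.

Take $\pi$ uniform and bound the divergence by $\log(1+\chi^2)$, where $\chi^2$ now denotes the chi-square divergence. The overlap of two supports is hypergeometric, and is dominated in the convex order by a binomial variable (Hoeffding 1963). This bound, together with the trivial one, gives

$$N(t)\le\min\{k\lambda/2,\ k^2(\cosh\lambda-1)/L\}.$$

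For $t\ge2L$, inequality (7) gives $N(t)\ge k\lambda/4-k\log(2eL/k)$.

For a second lower bound, shrink the non-zero coordinates of $\theta^t$ to $\pm y$, where $y^2=\lambda/2$. Let $P_1$ be the law of a standard normal variable shifted by $\pm y$, with a random sign, with probability $k/L$. Use the log-likelihood ratio of $P_1^{\otimes L}$ in the variational formula. It shows that $N(t)$ is at least $L$ times the divergence of $P_1$ from the standard normal law.

Let $p_1$ and $p_0$ be the probabilities, under these two laws, that the absolute value exceeds $\max(1,y)$. Then $p_1-p_0\ge c(k/L)\min(1,y^2)$ and $p_1\le e^{-y^2/2}+k/L$. The divergence is at least $(p_1-p_0)^2/(2p_1)$, and hence

$$N(t)\ge c\min\{k,\ k^2(e^{\lambda/8}-1)^2/L\}.$$

Using the second lower bound when $N_\delta\le ck$, and the first otherwise, we conclude that

$$t(\delta)\asymp\frac1\g\Big[N_\delta+k\log\Big(1+\frac{\sqrt{LN_\delta}}k\Big)\Big],\qquad \g:=\gamma,$$

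whenever the right-hand side is at least $CL$. For fixed $\delta$ and $k\gg\sqrt L$, a record with $n\gamma$ of order $\sqrt L$ is thus sufficient in case (A). Even if $W$ were observed, such a record would carry at most $Cn\gamma\ll k$ units of information about $g$. This is too little to recover even the signs of its coefficients.

(c) *A diffuse response longer than the record.* In case (B), let $\mathcal G$ consist of the responses of length $L$ with $g_j=\pm\sqrt{\gamma/L}$ which satisfy (3), where $\gamma=c/\log L\le1$. At least half of all sign patterns qualify (Salem and Zygmund 1954). For integer $t\le L$,

$$\frac{\gamma^2t^3}{32L^2}\le N(t)\le\log4+\frac{\gamma^2t^3}{L^2}.$$

The upper bound follows from $1+\chi^2\le4\prod_j\cosh\big((\theta^t_j)^2\big)$ for uniform $\pi$. The lower bound follows from the variational formula applied to the function $x\mapsto|\theta^t|^2|x|^2/(4t)$. Up to logarithmic factors, $L^{2/3}$ observations are therefore necessary and sufficient for a fixed small error.

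## 7. Concluding remarks

Under the assumptions of §2, everything known about the linear subsystem affects the identification of the non-linear one through the single function $N$. By (7), one estimate can serve several candidate sets $\mathcal G$ at once, at the cost of subtracting the logarithm of their number from $N$.

In case (A), the condition $Em(U)=0$ can be removed. Subtracting two stretches of the record separated by $L$ steps gives, after rescaling, a system of the same kind. Its input is $(U,U')$ and its characteristic is $[m(u)-m(u')]/2$, which is centred. Theorem 2 then recovers $m$ up to a scale factor and an additive constant.

Several questions remain open. The function $F$ is not given constructively. Step 1 relies on Gaussian output noise of known variance. The constants depend on $\kappa$, so the results are not sharp when the noise is small in comparison with the gain. Finally, we do not know whether the logarithms in (23) can be removed, or whether that result extends to systems with internal noise or an unknown initial state.
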